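# Approximate Min-Sum Polyline Fitting in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Summarizing planar data by a continuous piecewise-linear function with few joints is a standard task in regression. We study it for $n$ points with distinct $x$-coordinates and at most $k$ freely placed joints. The error is the sum of the $p$th powers of the vertical distances, for a fixed integer $p\ge1$. We give a deterministic algorithm that uses no extra joints, comes within a factor $1+\epsilon$ of the optimal error, and runs in $O(n\epsilon^{-2}\min\{k,\epsilon^{-1}\}\log^9(n/\epsilon))$ time on a real RAM. This improves the $O(kn^4\epsilon^{-4}\log^4(n+\epsilon^{-1}))$ bound of Aronov, Asano, Katoh, Mehlhorn and Tokuyama for $p=1,2$.

## 1 Introduction

A trend that changes a few times is naturally described by a *polyline*, a continuous piecewise-linear function whose slope changes at its *joints*. When the positions of the joints are prescribed, finding the best polyline is a convex problem. When only their number $k$ is prescribed, it becomes a combinatorial one.

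If the error is the largest vertical distance to a data point, Goodrich [6] finds an optimal $k$-joint polyline in $O(n\log n)$ time. In statistics one usually prefers the sum of the distances (*$L_1$-fitting*) or of their squares (*$L_2$-fitting*). Aronov, Asano, Katoh, Mehlhorn and Tokuyama [3] studied these min-sum criteria. Besides exact algorithms for one joint, they gave two approximation schemes for general $k$. With $z_{\rm opt}$ denoting the optimal error, their fully polynomial scheme finds a $k$-joint polyline of error at most $(1+\epsilon)z_{\rm opt}$ in $O(kn^4\epsilon^{-4}\log^4(n+\epsilon^{-1}))$ time. Their other scheme attains error at most $z_{\rm opt}$ with $\lfloor(1+\epsilon)k\rfloor$ joints in $n^{O(1/\epsilon)}$ time.

We know of no published improvement of the first bound for general $k$. Later exact methods use mixed-integer programming [11, 12], or dynamic programming over piecewise-quadratic functions with joints taken from a given set [5, 16]. They come without polynomial worst-case bounds. Narula and Dey [10] give polynomial algorithms for one joint shared by several signals. Fast approximation algorithms are known when the pieces need not meet [1, 7, 9, 15], but making such a fit continuous can double its number of joints. Coresets for least-squares segmentation [13] compress the input when $k$ is small. Their size grows with $k$, and a fitting algorithm must still be run on them.

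In this paper we show that a $k$-joint polyline of error at most $(1+\epsilon)z_{\rm opt}$ can be computed deterministically in
$$O\big(n\epsilon^{-2}\min\{k,\epsilon^{-1}\}\log^9(n/\epsilon)\big)$$
time (Theorem 4.3). For fixed $\epsilon$ this is near-linear in $n$, whatever the value of $k$. The result covers $L_p$-fitting for every fixed integer $p\geq 1$. As in [3], the $x$-coordinates are distinct and we count operations on real numbers; nothing is assumed about the spacing of the points. It follows that $k+3$ joints suffice to attain error at most $z_{\rm opt}$ in $O(n^4\log^9n)$ time (Corollary 4.4).

Why is continuity an obstacle? Rounding two nearly parallel links can move their intersection far away, and we have no spare joints with which to reconnect them. The scheme of [3] controls each line at all $n$ data points, at the price of quadratically many candidate lines. We round only the height of a link near its middle data point, and leave its slope continuous. We then replace the requirement that two links meet by four comparisons inside a window whose number of points is comparable to that of the smaller link. Continuity is restored by sliding the joint within the window and letting the smaller link absorb the remaining discrepancy. This turns polylines into paths in a graph of near-linear size. A Lagrangian argument then enforces the bound $k$ without a factor $k$ in the running time.

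Geometrically spaced portals and the initial estimate from the min-max problem are taken from [3]. Lagrangian relaxation is a classical tool for constrained paths [8]. Aggarwal, Schieber and Tokuyama [2] combine it with an exchange of subpaths under the Monge property. We do not assume that property, and use a cyclic-shift argument in the manner of Spitzer [14].

## 2 Preliminaries

The input consists of $n\ge2$ points $(x_i,y_i)$ with $x_1<\dots<x_n$, an integer $1\le k\le n$, and $0<\epsilon\le1$. Put $x_0=x_1-1$ and $x_{n+1}=x_n+1$. *Column* $i$ is the line $x=x_i$. For indices $s,t$, we write $[s,t]$ for $\{s,\dots,t\}$.

A *polyline* is a continuous function $f:\mathbb R\to\mathbb R$ together with a finite list of *joints* that cut its graph into straight *links*. The slope need not change at a joint, so a polyline with fewer than $k$ joints can be padded to have exactly $k$. Fix an integer $p\ge1$, and define
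$$E_I(f)=\sum_{i\in I}|f(x_i)-y_i|^p,\qquad E(f)=E_{[1,n]}(f).$$
Let $z_{\rm opt}$ be the infimum of $E(f)$ over polylines with at most $k$ joints. We work on a real RAM. Constants in $O(\cdot)$ depend only on $p$. We put $\delta=\epsilon/C_p$ for a sufficiently large constant $C_p$, and $\Lambda=\log(n/\delta)$.

Goodrich's algorithm [6] computes, in $O(n\log n)$ time, a $k$-joint polyline minimizing $\max_i|f(x_i)-y_i|$. Call this minimum $z_\infty$. Comparing a sum with its largest term gives, as in [3],
$$z_\infty^p\le z_{\rm opt}\le nz_\infty^p.\tag{1}$$

We use two elementary inequalities. For $a,b\ge0$, convexity gives
$$(a+b)^p\le(1+\delta)^{p-1}\big(a^p+\delta^{1-p}b^p\big).\tag{2}$$
If $\rho$ is a weighted median of numbers $\hat y_j$ with weights $\omega_j$, then for any $y$ at least half the weight is at distance $|y-\rho|$ or more from $y$. Hence
$$\Big(\sum_j\omega_j\Big)|y-\rho|^p\le2\sum_j\omega_j|y-\hat y_j|^p.\tag{3}$$

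We also need a standard form of Bentley's multidimensional divide-and-conquer [4].

**Lemma 2.1** *Let $A$ and $B$ be families of $N$ points in total in a fixed dimension $d$. In $O(N\log^dN)$ time one can build an acyclic digraph of size $O(N\log^{d-1}N)$ on $A$, $B$ and auxiliary nodes, such that $a\in A$ reaches $b\in B$ exactly when $a\le b$ coordinatewise. No edge enters $A$ or leaves $B$.*

**Proof:** Sort by the last coordinate, placing $A$ before $B$ on ties. If $d=1$, form a directed path with one auxiliary node per point. Add an edge from each $a$ to its node, and to each $b$ from its node. If $d>1$, halve the sorted list and recurse on each half. Also recurse, without the last coordinate, on the points of $A$ in the first half and the points of $B$ in the second. Each added dimension costs a factor $O(\log N)$. □

## 3 Representing polylines by paths

Throughout this section a number $\zeta>0$ is given, and $Z=\zeta^p$. We construct a graph whose paths represent all polylines of error at most $Z$, up to an additive error $O(\delta Z)$.

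### 3.1 Hubs and portals

A *hub* is a pair $h=(c,m)$ in which the *level* $m$ is a power of two, the *center* $c$ is a multiple of $m$, and the *core* $[c-m+1,c+m-1]$ lies in $[1,n]$. Its *reach* is the set of $t\in[1,n]$ with $|t-c|<5m$. A hub *serves* an index interval that contains its core and lies in its reach.

**Lemma 3.1** *Every nonempty interval $I\subseteq[1,n]$ is served by a hub.*

**Proof:** Cores of level 1 are single indices, so some core lies in $I$. Choose one of largest level $m$, with center $c$. Any $6m-2$ consecutive indices contain a core of level $2m$. Thus $|I|\le6m-3$, and $|t-c|\le|I|-m<5m$ for all $t\in I$. □

For each $t$ in the reach of $h=(c,m)$ we define a *reference height* $\rho_t$ and a *mass* $\mu(h,t)\ge1$.

For $t=c$, let $\hat y_0=y_c$. For $0<j<m$, let $\hat y_j$ be the height at $x_c$ of the line through data points $c-j$ and $c+j$. Let $\rho_c$ be a median of these $m$ numbers, and put $\mu(h,c)=m$.

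For $t\ne c$, let $i$ range over the indices between $c$ (excluded) and $t$ (included), and put
$$\varphi_i=\frac{x_i-x_c}{x_t-x_c}\in(0,1],\qquad \tilde y_i=\rho_c+\frac{y_i-\rho_c}{\varphi_i},\qquad \mu(h,t)=\sum_i\varphi_i^p.$$
Let $\rho_t$ be a weighted median of the $\tilde y_i$ with weights $\varphi_i^p$.

Let $\eta=\delta\zeta/n$, and let $j_0$ be the least integer with $\eta(1+\delta)^{j_0}>\zeta/\delta$. The set of *portals* of $h$ on column $t$ is
$$P(h,t)=\{\rho_t\}\cup\{\rho_t\pm\eta(1+\delta)^j:0\le j\le j_0\}.$$
It has $M=O(\Lambda/\delta)$ elements. The *rank* of a height $y$ is the number of portals that are at most $y$. The heights of a given rank form an interval, whose length is the *width* of that rank. The two extreme ranks have infinite width.

For a line $\ell$, write $A_I(\ell)=E_I(\ell)+|I|Z/n$.

**Lemma 3.2** *Let $t$ be in the reach of $h$, and let the interval $I$ contain $t$ and the core of $h$. Let $\ell$ be a line with $11\cdot2^pE_I(\ell)\le Z/\delta^p$. Then the rank of $\ell(x_t)$ in $P(h,t)$ has finite width $w$, and*
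$$\mu(h,t)\,w^p=O\big(\delta^pA_I(\ell)\big).$$

**Proof:** Put $e_i=|\ell(x_i)-y_i|$. Linear interpolation gives $|\ell(x_c)-\hat y_j|\le\max\{e_{c-j},e_{c+j}\}$. By (3),
$$m|\ell(x_c)-\rho_c|^p\le2E_I(\ell).$$
For $t\ne c$ we have $\ell(x_i)=(1-\varphi_i)\ell(x_c)+\varphi_i\ell(x_t)$ and $y_i=(1-\varphi_i)\rho_c+\varphi_i\tilde y_i$. Therefore $\varphi_i|\ell(x_t)-\tilde y_i|\le e_i+|\ell(x_c)-\rho_c|$, and (3) yields
$$\mu(h,t)|\ell(x_t)-\rho_t|^p\le2^p\big(E_I(\ell)+5m|\ell(x_c)-\rho_c|^p\big)\le11\cdot2^pE_I(\ell).$$
This bound also holds for $t=c$. Since $\mu(h,t)\ge1$, it implies $|\ell(x_t)-\rho_t|\le\zeta/\delta$. The spacing of the portals now gives $w\le\eta+\delta|\ell(x_t)-\rho_t|$. The claim follows from $\mu(h,t)\le|I|$ and $\eta^p\le\delta^pZ/n$. □

These quantities are easy to compute. Fix a hub and move $t$ away from $c$ in one direction. Then $(\rho_t-\rho_c)/(x_t-x_c)$ is a weighted median of the slopes $(y_i-\rho_c)/(x_i-x_c)$ with weights $|x_i-x_c|^p$, and each step adds one slope. A balanced search tree maintains the median and the total weight in $O(\log n)$ time per step. There are at most $n/m$ hubs of level $m$, so all reference heights and masses take $O(n\log^2n)$ time.

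### 3.2 Restoring continuity

Let $1\le t<n$ and let $g$ be a power of two. Let $q$ be the largest multiple of $g$ with $q\le t-g+1$, and $r$ the smallest multiple of $g$ with $r\ge t+g$. If $(q,g)$ and $(r,g)$ are hubs, we call $(t,g)$ a *window* with *ends* $q$ and $r$. Each of $[q,t]$ and $[t+1,r]$ has fewer than $2g$ indices.

A *piece* is a triple $(I,h,\ell)$ consisting of an interval, a hub serving it, and a line. A *chain* is a sequence of pieces whose intervals partition $[1,n]$ from left to right. Consecutive pieces are connected either by a *break* or by a *bend* with a sign $\tau=\pm1$. The *count* of the chain is the number of bends plus twice the number of breaks.

Consider a bend between $(I,(c,m),\ell)$ and $(I',(c',m'),\ell')$. Put $t=\max I$ and $g=\min\{m,m'\}$. Both $c$ and $c'$ are multiples of $g$, with $c\le t-m+1$ and $c'\ge t+m'$. Hence
$$c\le q\le t<r\le c',\tag{4}$$
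and the cores of $(q,g)$ and $(r,g)$ lie in $I$ and $I'$, respectively. In particular, $(t,g)$ is a window.

Put $d=\tau(\ell'-\ell)$. At a true joint between $x_t$ and $x_{t+1}$ whose slope change has sign $\tau$, we would have $d\le0$ on the left and $d\ge0$ on the right. We measure the failure of this by
$$v_i=\begin{cases}\max\{0,d(x_i)\},&q\le i\le t,\\ \max\{0,-d(x_i)\},&t<i\le r,\end{cases}\qquad \Delta=\sum_{i=q}^rv_i^p+g\,(v_q^p+v_r^p).$$
We call $\Delta$ the *defect* of the bend.

A polyline is *sparse* if all its joints lie in the intervals $[x_i,x_{i+1})$, $1\le i\le n$, with at most two in each.

**Lemma 3.3** *From a chain of count $j$ one can compute, in $O(n)$ time, a sparse polyline $F$ with $j$ joints such that*
$$\sum_{(I,h,\ell)}\ \sum_{i\in I}|F(x_i)-\ell(x_i)|^p\le7\cdot2^p\sum_{\rm bends}\Delta.$$

**Proof:** For each bend choose $u\in[x_q,x_r]$ as follows.

- If $v_t=v_{t+1}=0$, take a zero of $d$ in $[x_t,x_{t+1}]$.
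- If $v_t>0$, take the zero of $d$ in $[x_q,x_t]$, or $x_q$ if there is none.
- Otherwise take the zero of $d$ in $[x_{t+1},x_r]$, or $x_r$ if there is none.

Call $i$ *displaced* if $i\le t$ and $x_i\ge u$, or if $i>t$ and $x_i\le u$. In all three cases $|d(x_i)|=v_i$ for displaced $i$, and $|d(u)|\le\max\{v_q,v_r\}$. Thus
$$\sum_{i\ \rm displaced}|d(x_i)|^p+g|d(u)|^p\le\Delta.\tag{5}$$
Place a joint at abscissa $u$ on the line of the piece of higher level, breaking ties arbitrarily. The other piece, which has level $g$, *absorbs* $|d(u)|$. For a break after index $t$, place joints at $(x_t,\ell(x_t))$ and $(x_{t+1},\ell'(x_{t+1}))$.

Obtain $F$ by connecting consecutive joints with segments and adding rays parallel to the lines of the first and last pieces. For a chain of one piece, take its line. The *span* of a piece is the closed $x$-range of its link. By (4) it contains $x_c$, so the joints appear in nondecreasing order of abscissa.

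Two joints share an abscissa only when a span is the single point $x_c$. In that case, slide the second joint along the following link to abscissa $(x_c+x_{c+1})/2$. This is possible because that link extends at least to $x_{c+1}$. The value $F(x_c)$ is then the height of the first joint, and no other column is affected.

The joints of a connection lie between the center columns of its two pieces. An interval $[x_i,x_{i+1})$ meets at most two such ranges, and receives at most one joint from each. So $F$ is sparse.

The span of a piece of level $m$ contains fewer than $10m$ of its own columns and fewer than $2m$ from each neighbor. On these columns, $F$ differs from the line of the piece by at most the largest amount the piece absorbs, or by zero if it absorbs nothing. Each column either lies in the span of its own piece, or is displaced and lies in the span of a neighbor. In the latter case, passing from the neighbor's line to its own adds $|d(x_i)|$. The sum in the lemma is therefore at most
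$$2^{p-1}\sum_{\rm bends}\Big(\sum_{i\ \rm displaced}|d(x_i)|^p+14g|d(u)|^p\Big),$$
and (5) completes the proof. □

### 3.3 The graph

A *gate* of a hub $h=(c,m)$ is an interval $[b,b+\theta]$ between consecutive portals of $P(h,c)$. Together with a slope $\sigma$, it defines a *strip* bounded by the lines
$$\ell_\sigma^-(x)=b+\sigma(x-x_c),\qquad \ell_\sigma^+=\ell_\sigma^-+\theta.$$
For $\tau=\pm1$, we write $\ell_\sigma^\tau$ for the boundary with that sign.

A window $(t,g)$ has four portal sets,
$$P((q,g),q),\quad P((q,g),t),\quad P((r,g),t+1),\quad P((r,g),r).$$
Let $\mu_1,\dots,\mu_4$ be their masses, so that $\mu_1=\mu_4=g$. Let $R_1(\ell),\dots,R_4(\ell)$ be the ranks in these sets of the heights of a line $\ell$ on the respective columns. Given a sign $\tau$, a strip has two *signatures*:
$$\begin{aligned}\text{exit:}&\quad\tau\cdot\big(-R_1(\ell_\sigma^{\tau}),\,-R_2(\ell_\sigma^{\tau}),\,R_3(\ell_\sigma^{-\tau}),\,R_4(\ell_\sigma^{-\tau})\big),\\ \text{entry:}&\quad\tau\cdot\big(-R_1(\ell_\sigma^{-\tau}),\,-R_2(\ell_\sigma^{-\tau}),\,R_3(\ell_\sigma^{\tau}),\,R_4(\ell_\sigma^{\tau})\big).\end{aligned}$$
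Suppose, for example, that $\tau=+1$ and the exit signature of one strip is coordinatewise at most the entry signature of a second. This says that, as far as ranks can tell, the bottom of the second strip is not above the top of the first on columns $q$ and $t$. On columns $t+1$ and $r$ the roles are reversed.

**Ports.** Fix a hub $h=(c,m)$, a gate, and an index $t\ge c+m-1$ in the reach of $h$. Fix also a *mode*, which is either *plain* or a pair $(g,\tau)$ such that $g\le m$ and $(t,g)$ is a window. As functions of $\sigma$, consider the rank of $\ell_\sigma^-(x_t)$ in $P(h,t)$ and, unless the mode is plain, the exit signature. Each rank is monotone in $\sigma$, so the slope axis splits into $O(M)$ maximal intervals on which all of them are constant. Each interval gives an *exit port at $t$*. The port records these ranks, and its *slope range* is the closure of the interval.

*Entry ports at $s$*, for $s\le c-m+1$ in the reach of $h$, are defined in the same way. They use the rank of $\ell_\sigma^-(x_s)$ in $P(h,s)$, the window $(s-1,g)$, and the entry signature.

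Let $w_0$ be the width of the first recorded rank, and $w_1,\dots,w_4$ the widths of the ranks in the signature. The *penalty* of a plain port is 0. For the other ports it is
$$\mathrm{pen}=\begin{cases}m\theta^p+\mu_1w_1^p+\mu_2w_2^p&\text{for an exit port},\\ m\theta^p+\mu_3w_3^p+\mu_4w_4^p&\text{for an entry port}.\end{cases}$$
We discard a port if $w_0$ or its penalty is infinite. The *fit* of a port is the maximum, over its slope range, of $E_{[c,t]}(\ell_\sigma^-)$ for an exit port and of $E_{[s,c-1]}(\ell_\sigma^-)$ for an entry port. Its *length* is
$$(1+\delta)^{p-1}\big(\mathrm{fit}+7\cdot12^p\,\delta^{1-p}\,\mathrm{pen}\big).\tag{6}$$

**Connections.** The graph $G$ contains the ports, a source, a sink, and a *break node* for each $t<n$. They are connected as follows.

1. An entry port leads to every exit port with the same hub and gate whose slope range meets its own.
2. An exit port at $t$ of mode $(g,\tau)$ leads to an entry port at $t+1$ of the same mode if two conditions hold: the exit signature is coordinatewise at most the entry signature, and at least one of the two hubs has level $g$.
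3. Plain exit ports at $t$ lead to break node $t$, which leads to the plain entry ports at $t+1$.
4. The source leads to the plain entry ports at 1. The plain exit ports at $n$ lead to the sink.

Rules 3 and 4 are realized by edges, and rules 1 and 2 by Lemma 2.1. For rule 1, note that $[\sigma_1,\sigma_2]$ meets $[\sigma_1',\sigma_2']$ exactly when $(\sigma_1,-\sigma_2)\le(\sigma_2',-\sigma_1')$; infinite endpoints are harmless because only their order matters. Rule 2 takes two applications in dimension four for each window and sign, one for each side that may have level $g$.

Nodes other than ports have length 0. A break node has *count* 2, a non-plain exit port has count 1, and every other node has count 0. The length and count of a path are the sums over its nodes.

**Lemma 3.4** *The graph $G$ is acyclic, has size $O(n\delta^{-2}\Lambda^7)$, and can be built in $O(n\delta^{-2}\Lambda^8)$ time.*

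**Proof:** The auxiliary graphs are acyclic, and the indices of the entry ports increase strictly along any walk. So $G$ is acyclic.

A hub of level $m$ has $O(M)$ gates, $O(m)$ end indices and $O(\log n)$ modes. Each combination gives $O(M)$ ports, found by sorting the slopes at which a rank changes. In total there are $O(nM^2\log^2n)=O(n\delta^{-2}\Lambda^4)$ ports. Each takes part in at most three applications of Lemma 2.1, which gives the stated bounds.

It remains to compute the fits. We treat exit ports, the other case being symmetric. If $t=c$, the error does not depend on $\sigma$. Otherwise the slope range is bounded because $w_0$ is finite, and by convexity the maximum occurs at an endpoint. With $\sigma_i=(y_i-b)/(x_i-x_c)$,
$$E_{[c+1,t]}(\ell_\sigma^-)=\sum_{i=c+1}^t|x_i-x_c|^p\,|\sigma-\sigma_i|^p.$$
For each gate, insert the $\sigma_i$ into a balanced search tree as $t$ increases. Store the subtree sums of $|x_i-x_c|^p\sigma_i^j$ for $0\le j\le p$. Separating the keys below and above $\sigma$ and expanding binomially evaluates the sum in $O(\log n)$ time. □

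### 3.4 From paths to polylines and back

**Lemma 3.5** *From the ports of a source–sink path of length $L$ and count $j$ one can compute, in $O(n)$ time, a sparse polyline with $j$ joints and error at most $L$.*

**Proof:** The ports come in pairs, each consisting of an entry port at some $s$ and an exit port at some $t$ with the same hub $h$ and gate. Choose $\sigma$ in both slope ranges and form the piece $([s,t],h,\ell_\sigma^-)$. Rule 2 supplies bends and rule 3 supplies breaks, so we obtain a chain of count $j$. The total error of its lines on their intervals is at most the sum of the fits.

Consider a bend between pieces with levels $m,m'$ and gate heights $\theta,\theta'$. Rule 2 ensures that $g=\min\{m,m'\}$. Put $\Theta=\theta+\theta'$. Take $w_1,w_2$ from the exit port and $w_3,w_4$ from the entry port.

Throughout a slope range, each height used in the signature lies in the closure of the interval of its recorded rank. Comparing the first two coordinates of the signatures therefore gives
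$$d(x_q)\le\Theta+w_1,\qquad d(x_t)\le\Theta+w_2.$$
Since $d$ is linear, for $q<i\le t$ we get
$$v_i\le\Theta+w_1+\frac{x_i-x_q}{x_t-x_q}\,w_2.$$
As $[q,t]$ has fewer than $2g$ indices,
$$\sum_{i=q}^tv_i^p+gv_q^p\le3^{p-1}\big(3g\Theta^p+3gw_1^p+\mu_2w_2^p\big)\le3^p\big(g\Theta^p+\mu_1w_1^p+\mu_2w_2^p\big).$$
The last two coordinates give the symmetric bound on $[t+1,r]$. Moreover $2g\Theta^p\le2^p(m\theta^p+m'\theta'^p)$. Hence $\Delta$ is at most $6^p$ times the sum of the penalties of the two ports.

Each port belongs to at most one bend. The polyline $F$ of Lemma 3.3 thus satisfies $\sum|F(x_i)-\ell(x_i)|^p\le7\cdot12^p\sum\mathrm{pen}$. Applying (2) on each column and comparing with (6) gives $E(F)\le L$. □

**Lemma 3.6** *If $f$ has at most $k$ joints and $E(f)\le Z$, then $G$ has a source–sink path of count at most $k$ and length at most $E(f)+O(\delta Z)$.*

**Proof:** Assign each column to the link of $f$ that meets it, choosing the left link at a joint. By Lemma 3.1, each link that receives a column gives a piece $(I,h,\ell)$, where $\ell$ is its supporting line. If two consecutive pieces come from adjacent links, connect them by a bend whose sign is that of the slope change, taking $+1$ for no change. Otherwise at least two joints separate them, and we use a break. This chain has count at most $k$.

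Fix a piece with $I=[s,t]$ and $h=(c,m)$, and put $A=A_I(\ell)$. These numbers sum to at most $2Z$ over all pieces. Every line considered below has error $O(Z)$ on $I$, so the error hypothesis of Lemma 3.2 holds when $C_p$ is large enough.

By that lemma, $\ell(x_c)$ lies in a gate with $m\theta^p=O(\delta^pA)$. Let $\sigma$ be the slope of $\ell$. Then $\ell_\sigma^-\le\ell\le\ell_\sigma^+$, and
$$A_I(\ell_\sigma^\pm)=O(A+m\theta^p)=O(A).$$
For this gate, take the entry port at $s$ and the exit port at $t$ that record the ranks at $\sigma$. At a bend use its mode $(g,\tau)$, and elsewhere use the plain mode.

We bound the length of the exit port; the entry port is symmetric. The interval $I$ contains $t$ and the core of $h$. At a bend it also contains the core of $(q,g)$. Applying Lemma 3.2 to $\ell_\sigma^\pm$ shows that the port is not discarded, and that
$$\mu(h,t)w_0^p=O(\delta^pA),\qquad \mathrm{pen}=O(\delta^pA).$$
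Let $\sigma'$ be any slope in its range. For $i\in[c,t]$, with $\varphi_c=0$, we have
$$|\ell_{\sigma'}^-(x_i)-\ell(x_i)|\le\theta+\varphi_iw_0.$$
The $p$th powers of these differences sum to $O(\delta^pA)$. By (2) and (6), the port has length at most $E_{[c,t]}(\ell)+O(\delta A)$. The chosen ports therefore have total length at most $E(f)+O(\delta Z)$.

Finally, we check that they lie on a path. The two ports of a piece share the slope $\sigma$, so rule 1 connects them. At a bend, $\tau(\ell'-\ell)$ is nonpositive on columns $q,t$ and nonnegative on columns $t+1,r$. Each of $\ell,\ell'$ lies in its strip, and ranks are monotone in height. This gives the four signature inequalities of rule 2. Rules 3 and 4 handle the breaks and the two ends. □

## 4 Fitting a k-joint polyline

We now need a short path of count at most $k$. Recording the count at each node would multiply the running time by $k$. To avoid this, we put a small price on joints. If the cheapest path then uses almost $k$ joints or more, few counts are relevant at each node. If it uses fewer, a handful of joints is worth little, and we can spend them on splicing two solutions together.

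**Lemma 4.1** *Let $f_1,f_2$ be sparse polylines with $j_1\le k-4<j_2$ joints, and let $\lambda\ge0$. In $O(n)$ time one can compute a polyline $f$ with at most $k$ joints and*
$$E(f)\le\max\{E(f_1)+\lambda j_1,\ E(f_2)+\lambda j_2\}-\lambda(k-5).$$

**Proof:** Let $J_i(f_a)$ be the number of joints of $f_a$ in $[x_i,x_{i+1})$. Put
$$\beta_i=E_{\{i\}}(f_2)-E_{\{i\}}(f_1)+\lambda\big(J_i(f_2)-J_i(f_1)\big),\qquad B_i=\beta_1+\dots+\beta_i,$$
with $B_0=0$. Choose $i^*\in[0,n]$ maximizing $B_{i^*}$. Starting from the empty set, grow a set $C$ by adding the indices $i^*+1,\dots,n,1,\dots,i^*$ in this order. At each stage, $\sum_{i\in C}\beta_i$ has the form $B_j-B_{i^*}$ or $B_n-B_{i^*}+B_j$. It is therefore at most $\max\{0,B_n\}$.

The quantity
$$J(C)=\sum_{i\in C}J_i(f_2)+\sum_{i\notin C}J_i(f_1)$$
moves from $j_1$ to $j_2$ in steps of size at most 2. Stop just before it first exceeds $k-4$. Then $k-5\le J(C)\le k-4$.

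The set $C$ and its complement split $[1,n]$ into at most three intervals. Over the $x$-range of each interval, follow $f_2$ if it belongs to $C$ and $f_1$ otherwise. Bridge the at most two gaps by segments, and extend the two ends linearly. The result $f$ has at most $J(C)+4\le k$ joints, and
$$E(f)+\lambda J(C)=E(f_1)+\lambda j_1+\sum_{i\in C}\beta_i\le\max_{a=1,2}\{E(f_a)+\lambda j_a\}.\qquad\square$$

**Lemma 4.2** *Given $\zeta$ with $Z=\zeta^p>z_{\rm opt}$, one can compute a polyline with at most $k$ joints and error at most $z_{\rm opt}+O(\delta Z)$ in $O(n\delta^{-2}\min\{k,\delta^{-1}\}\Lambda^8)$ time.*

**Proof:** Build $G$. Some $k$-joint polyline has error at most $\min\{Z,z_{\rm opt}+\delta Z\}$. By Lemma 3.6, there is a source–sink path $\pi^*$ of count at most $k$ and length
$$L^*\le z_{\rm opt}+O(\delta Z)\le2Z.$$
The *$\lambda$-weight* of a path is its length plus $\lambda$ times its count. Since $G$ is acyclic, we can find a source–sink path of least $\lambda$-weight in $O(|G|)$ time. Let $j(\lambda)$ be the count of the path found, and put $\lambda_0=\delta Z$.

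**Case 1: $j(\lambda_0)\ge k-3$.** For each node $\nu$ reachable from the source, compute the least $\lambda_0$-weight $D(\nu)$ of a path from the source to $\nu$. We have $D(\mathrm{sink})\ge\lambda_0(k-3)$, so the weight of $\pi^*$ exceeds $D(\mathrm{sink})$ by at most $2Z+3\lambda_0$.

Let the prefix of $\pi^*$ ending at $\nu$ have length $L_\nu$ and count $j_\nu$. Replacing this prefix by a cheapest one cannot bring the total weight below $D(\mathrm{sink})$. Hence
$$D(\nu)\le L_\nu+\lambda_0j_\nu\le D(\nu)+2Z+3\lambda_0.$$
Since $0\le L_\nu\le2Z$,
$$\frac{D(\nu)}{\lambda_0}-\frac2\delta\le j_\nu\le\frac{D(\nu)}{\lambda_0}+\frac2\delta+3.\tag{7}$$
At each node keep only the counts in $[0,k]$ that satisfy (7). There are $O(\min\{k,\delta^{-1}\})$ of them, and binary search locates them. Dynamic programming in topological order finds a shortest source–sink path all of whose prefixes have retained counts. As $\pi^*$ is such a path, the one found has length at most $L^*$ and count at most $k$. Lemma 3.5 converts it into the required polyline.

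**Case 2: $j(\lambda_0)\le k-4$.** If also $j(0)\le k-4$, apply Lemma 3.5 to the path found for $\lambda=0$, whose length is at most $L^*$.

Otherwise bisect among the multiples of $\lambda_0/n$ between $0$ and $\lambda_0$. Maintain $j(\lambda)>k-4$ at the lower end and $j(\lambda)\le k-4$ at the upper end. After $O(\log n)$ steps we have $\lambda_1=\lambda_2+\lambda_0/n\le\lambda_0$ with
$$j_1=j(\lambda_1)\le k-4<j(\lambda_2)=j_2.$$
Lemma 3.5 turns the two paths into sparse polylines $f_1,f_2$. Comparing the weights of these paths with those of $\pi^*$, and using $j_2\le2n$, we obtain
$$E(f_1)+\lambda_1j_1\le L^*+\lambda_1k,\qquad E(f_2)+\lambda_1j_2\le L^*+\lambda_2k+2\lambda_0.$$
Lemma 4.1 with $\lambda=\lambda_1$ gives a polyline with at most $k$ joints and error at most $L^*+7\lambda_0=L^*+7\delta Z$.

In both cases, the work after building $G$ is $O(|G|(\min\{k,\delta^{-1}\}+\log n))$. Lemma 3.4 gives the time bound. □

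It remains to choose $\zeta$. We first run Goodrich's algorithm, and return its polyline if $z_\infty=0$. Otherwise we run the procedure of Lemma 4.2 with $\zeta=2^iz_\infty$ for $i=1,\dots,\lceil\log_2n\rceil+1$, and return the output of least error.

A run with $Z\le z_{\rm opt}$ may find no suitable path, in which case we abandon it. Every run obeys the time bound, and every output has at most $k$ joints. By (1), one of the runs has $z_{\rm opt}<Z\le2^pz_{\rm opt}$. Its error is at most $(1+O(\delta))z_{\rm opt}$, which is at most $(1+\epsilon)z_{\rm opt}$ for large $C_p$. This proves our main result.

**Theorem 4.3** *Fix an integer $p\ge1$. Given $n$ points with distinct $x$-coordinates, an integer $1\le k\le n$, and $0<\epsilon\le1$, a $k$-joint polyline $f$ with $\sum_i|f(x_i)-y_i|^p\le(1+\epsilon)z_{\rm opt}$ can be computed deterministically on a real RAM in time*
$$O\big(n\epsilon^{-2}\min\{k,\epsilon^{-1}\}\log^9(n/\epsilon)\big).$$

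The approximation error can be traded for a few additional joints.

**Corollary 4.4** *In the same setting, for any integer $1\le j\le n$, a polyline with at most $k+3j$ joints and error at most $z_{\rm opt}$ can be computed in $O(n^4j^{-3}\log^9n)$ time.*

**Proof:** Apply Theorem 4.3 with $\epsilon=j/n$. For each of the $j$ indices $i$ of largest error, add a tent function with joints at $x_{i-1},x_i,x_{i+1}$ that cancels the residual at $x_i$. This changes no other residual. The error is now at most $(1-j/n)(1+j/n)z_{\rm opt}\le z_{\rm opt}$. □

When $\epsilon k\ge3$, the choice $j=\lfloor\epsilon k/3\rfloor$ uses at most $\lfloor(1+\epsilon)k\rfloor$ joints, as in Theorem 4.1 of [3], and the exponent of $n$ no longer depends on $\epsilon$. The same reduction also works, more slowly, with the fully polynomial scheme of [3].

## 5 Concluding remarks

For fixed $\epsilon$, approximate min-sum fitting now costs the same as min-max fitting up to logarithmic factors. We have not tried to minimize the power of the logarithm, and we make no claim of practicality. The factor $\epsilon^{-2}$ comes from pairing gates with slope ranges, and the factor $\min\{k,\epsilon^{-1}\}$ from Case 1 of Lemma 4.2. It would be interesting to remove the latter, or to separate $n$ from $\epsilon$ in a bound of the form $O(n)+k\cdot\mathrm{poly}(\epsilon^{-1},\log n)$. Our method is approximate, and does not improve the exact 1-joint algorithms of [3].
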